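# THE POSSIBLE LIMITS OF A STOCHASTIC GRADIENT ALGORITHM WITH ANALYTIC CRITERION, ISOTROPIC GAUSSIAN NOISE AND SLOW GAINS

Claude

*Autonomous unpublished manuscript*

A stochastic gradient algorithm is studied when the criterion is real analytic, the disturbances are independent and Gaussian with scalar covariance, and the gains follow a slow power law ($n^{-a}$ with $0<a<1/2$ if the variance is constant). Convergence into a compact subanalytic set on which the criterion is constant is shown to be a finite union of atoms of the tail $\sigma$-field. Except at finitely many values of the gain exponent, the atoms are counted exactly by the small eigenvalues of a local Dirichlet problem. This gives every stationary point, however degenerate, a threshold that decides in this range of gains whether it is a possible limit.

*Key words and phrases.* Stochastic approximation, degenerate stationary points, tail $\sigma$-field, Lipschitz stratification.

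## 1. Introduction

The subject of this paper is the recursion in $R^d$

$$x(n)=x(n-1)+\gamma(n)[-\nabla V(x(n-1))+e(n)].\tag{1}$$

Ljung [11] gave conditions under which $x(n)$ tends with probability one (w.p. 1) to the set $D_S=\{\nabla V=0\}$, and showed that the gains $\gamma(n)$ need not be square summable for this. He also began a classification of the points of $D_S$ that can actually be limits. He expected these to be local minima, and stated a necessary condition on the Hessian.

Avoidance of points with a negative Hessian eigenvalue has since been proved in many settings, e.g., [19], [2], [1], [12], [21]. That criterion is silent when the Hessian is singular and positive semidefinite. In particular it says nothing about which parts of a continuum of minima can capture the algorithm. Thresholds for degenerate points are known in one dimension [20], [6].

Here the classification is carried out in every dimension, for analytic $V$, isotropic Gaussian noise and slowly decreasing gains. Suppose for the moment that the variance is constant and that $\gamma(n)$ is proportional to $n^{-a}$, $0<a<1/2$. To a stationary point $K$, or a compact subanalytic set $K$ on which $V$ is constant, we attach exponents $\kappa_1\ge\kappa_2\ge\dots\ge0$. They depend only on $V$ near $K$, and finitely many are positive. We prove that

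$$P(x(n)\to K)>0\ \text{ if }\ a>\frac1{2+\kappa_1},\qquad P(x(n)\to K)=0\ \text{ if }\ a<\frac1{2+\kappa_1}.$$

Each time $a$ passes a value $1/(2+\kappa_j)$, exactly one more mode of convergence into $K$ appears for that $j$. Within a mode, every asymptotic event has conditional probability zero or one. Thus the set of cluster points has only finitely many possible values. The threshold values themselves are left undecided.

The mechanism is one of volume. Near a degenerate point the sublevel sets of $V$ may form chambers joined by narrow passages, and a chamber can hold the algorithm forever although no barrier in $V$ surrounds it. For instance, $V(s,y)=y^4+s^4y^2-s^{48}$ has an isolated saddle at the origin, which the gradient flow reaches only along the line $s=0$. Its threshold is $a=16/33$.

The result is an analogue, for power-law gains, of Hajek's theorem [4] on annealing with logarithmic cooling. Tail events of finite annealing chains are described in [16]. For degenerate criteria, Li, Wang and Arora [10] find the slow motion along a smooth manifold of minima, and Larsson [9] studies the Langevin diffusion along an analytic zero set. Wang and Zhu treat the passage between singular wells over a nondegenerate saddle [22], and selection among minima under logarithmic cooling [23]. These works do not decide where (1) converges under power-law gains.

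Following the law of an annealing process by $L^p$ and entropy estimates is an idea from [5] and [13]. Lipschitz stratifications were applied to deterministic subgradient sequences in [8]. Two further tools are developed here. One reduces the geometry of $V$ to a finite weighted graph. The other corrects for the irreversibility of (1), whose effect per step can far exceed the escape probabilities that matter.

Section 2 lists the assumptions and the results quoted from real geometry. The lemmas are in Section 3 and the theorems in Section 4. Section 5 computes exponents and treats the Kiefer–Wolfowitz procedure. Section 6 discusses the scope of the results.

## 2. General assumptions

The following conditions are used throughout.

**A1:** $V$ is continuously differentiable on $R^d$.

**A2:** $K$ is a nonempty compact subanalytic set, for instance a point. $V$ is constant on $K$ and real analytic near $K$.

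**A3:** The vectors $x(0),e(1),e(2),\dots$ are independent, and $e(n)$ is $N(0,\alpha_nI)$. With $T(n)=\gamma(n)\alpha_n/2>0$,

$$\gamma(n)=\gamma(1)n^{-a},\qquad T(n)=T(1)n^{-b},\qquad 0<b\le a,\quad a+b<1 .$$

Constant variance is the case $b=a$. Growing variance is admitted for the sake of the Kiefer–Wolfowitz procedure. The gains enter the results only through

$$\theta=(1-a-b)/b>0 .$$

Let $K_\delta=\{x\mid \operatorname{dist}(x,K)<\delta\}$ and $\mu(dx)=e^{-V(x)/T}dx$. Let $\lambda_j(T,\delta)$ be the $j$th min-max value of $\int|\nabla g|^2d\mu/\int g^2d\mu$ over $g\in C_c^\infty(K_\delta)$. Define

$$\kappa_j(K)=\max\Big\{0,\ \lim_{\delta\to0}\limsup_{T\to0}\frac{\log\lambda_j(T,\delta)}{\log T}\Big\}\in[0,\infty].\tag{2}$$

The limit in $\delta$ exists by monotonicity.

Events are regarded as sets of paths. A *tail event* is one that belongs to $\sigma(x(k),k\ge n)$ for every $n$. An *atom* is a tail event of positive probability that cannot be split into two such events.

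Five known results will be quoted.

**G1** (resolution of singularities; [24], Theorem 2.3). Let $V$ be analytic and not identically zero near $x_0$, with $V(x_0)=0$. There is a proper analytic map from a manifold onto a neighborhood of $x_0$ which is an isomorphism over $\{V\ne0\}$ and has the following property. Each point above $\{V=0\}$ has centered coordinates in which $V=\pm\prod u_i^{k_i}$ and the Jacobian is a monomial times a nonvanishing analytic function.

**G2** (Lipschitz stratification; [18], [15], in the form of [17], Proposition 1.5). Let $X$ be a compact subanalytic set of dimension $d$, with finitely many given compact subanalytic subsets. There are compact subanalytic sets $\emptyset\ne X^0\subset\dots\subset X^d=X$ such that each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional manifold. The components of these manifolds are called strata, and each given subset is a union of strata. If $X^{j-1}\subset Y\subset X^j$, $j\ge1$, then every 1-Lipschitz vector field on $Y$ tangent to the strata extends to a $C$-Lipschitz field on $X$ tangent to the strata. The constant $C$ depends only on the stratification.

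**G3** (o-minimality [3]). "Definable" refers to the structure $R_{\mathrm{an,exp}}$, which contains the compact subanalytic sets and the exponential function. The members of a definable family have boundedly many components, and a point can be chosen definably in each component. A definable function of $T>0$ is continuous and monotone near zero.

**G4** [7]. A definable family can be split into finitely many definable families, in each member of which any two points $x,y$ are joined by a path of length at most $C|x-y|$. Consequently, in a bounded definable family of compact sets, points in the same component are joined within it by paths of bounded length.

**G5** ([25], Chapter 5). The part of a definable set of dimension at most $j$ that lies in a ball of radius $s$ can be covered by $C(s/s')^j$ balls of radius $s'\le s$. The constant depends only on the set.

## 3. Basic lemmas

Assume A1 to A3, and take $V=0$ on $K$. Fix a small $\delta_0$ such that $V$ is analytic near the closure $W'$ of $K_{4\delta_0}$. Let $W$ be the closure of $K_{2\delta_0}$.

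The parameter $T$ is always small. Put $L=\log(1/T)$ and $\ell=(\gamma T)^{1/2}$, where $\gamma=\gamma(1)(T/T(1))^{a/b}$ is the gain belonging to $T$. Thus $\ell$ is the typical length of a step, and $T^C\le\ell\le CT$.

The letters $c,C$ denote positive constants. We write $A\lesssim B$ if $A\le T^{-o(1)}B$ as $T\to0$, uniformly in the points, functions and times involved. A quantity is *negligible* if it is $O(T^k)$ for every $k$. The norm of $L^2(\mu)$ is $\|\cdot\|$.

Functions denoted by $f$ are square integrable and vanish outside $K_{\delta_0}$. Their energy is

$$\mathcal E(f)=\ell^{-d-2}\iint_{|x-y|\le\ell}(f(x)-f(y))^2\,dy\,\mu(dx).$$

Let $f^*$ be the convolution of $f$ with a fixed smooth probability density, scaled to the ball of radius $\ell$. The weight $e^{-V/T}$ changes by a bounded factor over a distance $\ell$. Hence Schwarz' inequality gives

$$\ell^{-2}\|f-f^*\|^2+\|\nabla f^*\|^2\le C\mathcal E(f),\qquad \mathcal E(f)\le C\|\nabla f\|^2\ \text{ for Lipschitz } f.\tag{3}$$

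Cutting a segment into $\lceil L^{2/3}\rceil$ equal parts, and using $\exp(CL^{2/3})\lesssim1$, we also get

$$\ell^{-d-2}\iint_{|x-y|\le\ell L^{2/3}}(f(x)-f(y))^2\,dy\,\mu(dx)\lesssim\mathcal E(f).\tag{4}$$

The first three lemmas concern the geometry of $V$.

**LEMMA 1.** *If $\delta_0$ is small enough, then*

$$\int\frac{|V|}{T}f^2d\mu\le C(\|f\|^2+\mathcal E(f)).\tag{5}$$

*In particular, for some constant $C_0$,*

$$\|f\|^2\le\mathcal E(f)+2\int_{|V|\le C_0T}f^2d\mu .\tag{6}$$

PROOF. We first find a smooth field $\xi$ on $\{V\ne0\}$ near $K$ which is bounded, has bounded divergence, and satisfies $\xi\cdot\nabla V=V$. These properties survive a finite partition of unity, so it is enough to work in a chart of G1. There some $k_i\ge1$. The field $k_i^{-1}u_i\,\partial/\partial u_i$ maps $V$ to $V$. Its divergence with respect to the pulled back Lebesgue measure is bounded, since the Jacobian is a monomial times a unit. By properness, finitely many charts suffice.

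Let $\psi$ be smooth, odd and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $g=f^*$, the divergence of $g^2\psi(V/T)e^{-V/T}\xi$ has integral zero. Thus

$$\int g^2\,\frac VT\,\psi\,d\mu=\int\Big[2g\psi\,\xi\cdot\nabla g+g^2\psi\operatorname{div}\xi+g^2\frac VT\psi'\Big]d\mu\le C(\|g\|^2+\|\nabla g\|^2).$$

Since $|V|/T\le C\ell^{-2}$, inequality (5) follows from (3). For (6), take $C_0$ to be twice the constant in (5). □

The next lemma assigns to each point $x$ a volume $v(x)$ over which functions can be averaged at little cost in energy. Put $\Omega=\{x\in W\mid |V(x)|\le10TL^2\}$.

**LEMMA 2.** *There is a continuous function $v$ on $W'$, definable in $(T,x)$, with*

$$T^d\le v\le C,\qquad \int_W dx/v\lesssim1,$$

*and there is a Markov kernel $M$ with the following properties. Put $m=ve^{-V/T}$ and let $x\in\Omega$.*

(i) *$M(x,dy)\lesssim\mu(dy)/m(x)$.*

(ii) *$\int_\Omega(f-Mf)^2d\mu\le C\mathcal E(f)$.*

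(iii) *$|Mf(x)-Mf(y)|\lesssim\mathcal E(f)^{1/2}\int m^{-1/2}ds$, where the integral is taken along any rectifiable path in $\Omega$ from $x$ to $y$.*

(iv) *$M(x,\cdot)$ is carried by points joined to $x$ by a path of length $o(1)$, on which $V=V(x)+O(T)$ and $m\ge cm(x)$.*

PROOF. *The volume.* Let $X\subset R^{d+1}$ be the union of $W'\times\{0\}$ and the graph of $V$ over $W'$. Apply G2 with these two subsets, and put

$$\rho_j(x)=\operatorname{dist}\big((x,V(x)),X^j\big),\qquad v=\prod_{j=0}^{d-1}(\rho_j+T).\tag{7}$$

Split $W$ into $O(L^d)$ sets on which $s_j/2<\rho_j+T\le s_j$, where $s_0\ge\dots\ge s_{d-1}$ are powers of two. Such a set lies within $s_j$ of the projection of $X^j$ to $R^d$. It is covered by $C$ balls of radius $Cs_0$. By G5, its part in a ball of radius $Cs_{j-1}$ is covered by $C(s_{j-1}/s_j)^j$ balls of radius $Cs_j$. Its volume is therefore at most

$$Cs_{d-1}^d\prod_{j=1}^{d-1}(s_{j-1}/s_j)^j=Cs_0\cdots s_{d-1}.$$

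Hence $\int_W dx/v\le CL^d$.

*Admissible fields.* Call a vector field on the interior of $W'$ admissible if it is $C_1$-Lipschitz and, along its integral curves,

$$|\dot V|\le C_1(|V|+T),\qquad|\dot\rho_j|\le C_1(\rho_j+T)\quad\text{a.e.}\tag{8}$$

Here $C_1$ is a large fixed constant. Constant fields of length at most $T$ are admissible.

Next let $\Xi$ be a $C$-Lipschitz field on $X$ tangent to the strata. On the graph it has the form $(\xi,\xi\cdot\nabla V)$, and we check that $\xi$ is admissible. The last component of $\Xi$ vanishes at $(x,0)$, so $|\xi\cdot\nabla V|\le C|V|$. If $y'$ is a point of $X^j$ nearest to $y=(x,V(x))$, then $y-y'$ is orthogonal to $\Xi(y')$. Hence $|\dot\rho_j|\le|\Xi(y)-\Xi(y')|\le C\rho_j$.

CLAIM. For $x\in W$ and $1\le j\le d$ there is a subspace of dimension at least $j$ in which every vector of length at most $c(\rho_{j-1}(x)+T)$ is the value at $x$ of an admissible field.

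If $\rho_{j-1}(x)\le T$, constant fields suffice. Otherwise fix a small $\varepsilon_0$, and let $k\ge j$ be the first index with $\rho_k<\varepsilon_0\rho_{k-1}$. It exists because $\rho_d=0$, and $\rho_{k-1}\ge\varepsilon_0^d\rho_{j-1}$.

A point $y'\in X^k$ nearest to $y$ is at distance at least $\rho_{k-1}/2$ from $X^{k-1}$. Choose $k$ orthogonal vectors of length $\rho_{k-1}/2$ tangent to its stratum. Each of them, together with the zero field on $X^{k-1}$, is a 1-Lipschitz field and extends by G2. At $y$ the extensions differ from these vectors by at most $C\varepsilon_0\rho_{k-1}$, so for small $\varepsilon_0$ they are uniformly independent. They are tangent to the graph, so their projections to $R^d$ are uniformly independent too. Linear combinations prove the claim.

Choosing successively from these subspaces, we obtain an orthonormal basis $e_1,\dots,e_d$ and admissible fields with values $\sigma_je_j$ at $x$. Here $\sigma_j$ is a power of two, comparable with $\rho_{j-1}(x)+T$, and at most a small constant.

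*A short list of fields.* Fix a small $\varepsilon$. For each of the $O(L)$ possible scales $\sigma$, take the cubes $Q$ of a grid of side $\varepsilon\sigma$ that meet $W$. Consider the values of length at most $2\sigma$ that admissible fields take at the center of $Q$. Choose boundedly many of these fields whose values form an $\varepsilon\sigma$-net.

Multiply the chosen fields by a cutoff equal to one on $3Q$, supported in $5Q$, and with gradient $O(1/(\varepsilon\sigma))$. Then add together fields with the same number in the net whose cubes have grid coordinates congruent modulo 6. Their supports are disjoint. This gives boundedly many fields on $R^d$ for each scale. They are $C(\varepsilon)$-Lipschitz, bounded by $C\sigma$, and satisfy (8).

List them as $\zeta_1,\dots,\zeta_k$, $k\le CL$, in order of increasing scale. For each $x\in W$ and each $j$, some $\zeta_{i_j}$ of scale $\sigma_j$ equals $\sigma_j(e_j+O(\varepsilon))$ on the ball of radius $\varepsilon\sigma_j$ about $x$. For small $\varepsilon$ the indices $i_1,\dots,i_d$ are distinct.

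*The kernel.* Let $\Phi$ be the random map obtained by following $\zeta_1,\dots,\zeta_k$ in turn, for independent times $t_i$ uniform on $[-L^{-4},L^{-4}]$. Any composition of consecutive stages differs from the identity by an $O(L^{-3})$-Lipschitz map. Define $Mf(x)=Ef^*(\Phi x)$. Property (iv) follows from (8).

Fix $x$ and all the times except $t_{i_1},\dots,t_{i_d}$. While $\zeta_{i_j}$ acts, the moving point is within $O(L^{-4}\sigma_j)$ of $x$, because the scales used so far sum geometrically. The derivative of $\Phi x$ with respect to $\sigma_jt_{i_j}$ is therefore $e_j+O(\varepsilon)$. For small $\varepsilon$, the map from these $d$ variables to $\Phi x$ has a 2-Lipschitz inverse. So $\Phi x$ has a density bounded by $CL^{4d}/v(x)$.

This proves (i), and it also gives $E|\nabla f^*(\Phi x)|^2\lesssim\mathcal E(f)/m(x)$. Since $\Phi$ is 2-Lipschitz, (iii) follows.

For (ii), write $f^*(\Phi x)-f^*(x)$ as an integral along the trajectory and apply Schwarz' inequality. The intermediate maps are 2-bi-Lipschitz and change $e^{-V/T}$ by a bounded factor on $\Omega$. A change of variables bounds $\int_\Omega(f^*-Mf)^2d\mu$ by $C\|\nabla f^*\|^2$, and (3) completes the proof. □

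Since $d\mu=m\,dx/v$, for measurable $A\subset\Omega$ we have

$$\mu(A)\lesssim\sup_Am,\qquad\int_Af^2d\mu\lesssim\mathcal E(f)+\sup_Am(Mf)^2.\tag{9}$$

Property (iii) suggests a metric. Put $\Lambda=\theta+d+4$ and, for $\delta\le\delta_0$,

$$\Omega_0=\{x\in W\mid|V|\le2\Lambda TL\},\qquad Z_\delta=\{x\in\Omega_0\mid|V|\ge\Lambda TL\text{ or }x\notin K_\delta\}.$$

Let $r(x,y)$ be the infimum of $\int m^{-1/2}ds$ over paths in $\Omega_0$ from $x$ to $y$. It is infinite if there is no such path.

**LEMMA 3.** *There are continuous curves $z_1(T),\dots,z_J(T)\in\Omega_0$ of finite length with the following properties.*

(i) *Each $x\in\Omega_0$ has an index $j=j(x)$ with $m(z_j)\ge m(x)$ and $r(x,z_j)\le Cm(x)^{-1/2}$.*

(ii) *As $T\to0$ the limits*

$$\omega_i=\lim\frac{\log m(z_i)}{\log T},\qquad H_{ij}=\lim\frac{\log r(z_i,z_j)^2}{L},\qquad H_i(\delta)=\lim\frac{\log r(z_i,Z_\delta)^2}{L}$$

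*exist. The first is finite and the others lie in $[-\infty,\infty]$.*

(iii) *If $Mf(z_j)=0$ for all $j$, then $\|f\|^2\lesssim\mathcal E(f)$.*

PROOF. The values of $m$ at its local maxima on $\Omega_0$ form a countable definable set, hence a finite one. So $m$ is constant on each component of the set of local maxima. By G3, choose definable curves $z_j$ meeting all these components. Their coordinates are monotone for small $T$, so the curves have finite length.

The component of $\Omega_0\cap\{m\ge m(x)\}$ through $x$ contains a local maximum, and therefore some $z_j$. Now G4 gives (i). By Lemma 2(iii),

$$m(x)Mf(x)^2\lesssim m(z_j)Mf(z_j)^2+\mathcal E(f),\qquad j=j(x).\tag{10}$$

Together with (6) and (9), this gives (iii).

The limit $\omega_i$ exists by G3. For the other limits we approximate $r$ by definable functions. Fix $\varepsilon>0$. On $\Omega_0$ we have $T^C\le m\le T^{-C}$. By G4 we can thus cover $\Omega_0$ by compact definable sets $B_1,\dots,B_k\subset\Omega_0$, with $k$ independent of $T$, that have the path property of G4 and satisfy

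$$c_i\le m^{-1/2}\le T^{-\varepsilon}c_i\ \text{ on }B_i .$$

Here $c_1\le\dots\le c_k$ are powers of $T$. A *link* is a pair $y,y'\in B_i$, and its cost is $c_i|y-y'|$. Let $r_\varepsilon$ be the least cost of a chain of at most $2^k$ links. This function is definable, and $r\le CT^{-\varepsilon}r_\varepsilon$.

Conversely, take a path. Replace the part between its first and last visits to $B_1$ by one link, which does not increase the cost. The two remaining parts are trivial or lie in $B_2\cup\dots\cup B_k$. Induction gives $r_\varepsilon\le r$. The limits exist for $r_\varepsilon$ by G3, and letting $\varepsilon\to0$ shows that they exist for $r$. □

We now turn to the algorithm. A *window* is an interval of times $N\le n\le N'$, where

$$T=T(N),\qquad N'=N+\lfloor N/L^3\rfloor .$$

Note that $N\ell^2=cT^{-\theta}$.

From a point near $K$, a step longer than $\ell L^{2/3}$ has negligible probability. Within a window we replace such steps by steps of length zero, and call the resulting transition kernel $Q_n$. Up to the exit from $K_{\delta_0}$, the modified chain can be coupled with (1) through the window with negligible probability of failure. Below, double integrals involving the chain are restricted to $|x-y|\le\ell L^{2/3}$.

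Let $q_n(x,y)$ be the Gaussian transition density of (1), let $\ell_n^2=\gamma(n)T(n)$, and put

$$\pi_n=\exp\Big(-\frac{V}{T(n)}+\frac{\gamma(n)|\nabla V|^2}{4T(n)}\Big).$$

The second term in the exponent is bounded. The flux $F_n(x,y)=\pi_n(x)q_n(x,y)$ equals

$$c\,\ell_n^{-d}\exp\Big(-\frac{|y-x|^2}{4\ell_n^2}-\frac{V(x)+\frac12(y-x)\cdot\nabla V(x)}{T(n)}\Big).\tag{11}$$

By the trapezoidal rule,

$$\log\frac{F_n(x,y)}{F_n(y,x)}=\frac{V(y)-V(x)-\frac12(y-x)\cdot(\nabla V(x)+\nabla V(y))}{T(n)}=O\Big(\frac{|x-y|^3}{T}\Big).\tag{12}$$

So $F_n=S_n(1+\tau_n)$, where $S_n$ is symmetric, $\tau_n$ is antisymmetric and $|\tau_n|\lesssim\ell^2$. The third absolute moment of a step is $O(\ell^3)$, whence

$$|\pi_nQ_n-\pi_n|\le C\ell^2\pi_n\quad\text{on }K_{\delta_0}.\tag{13}$$

Summed over a window, this error is far too large. The next lemma removes it on the band

$$D=\{x\in K_{\delta_0}\mid|V(x)|\le6TL^2\}.$$

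On $D$, and within one step of it, $\pi_n$ is comparable with $e^{-V/T}$ throughout the window. Put

$$\mathcal S_n(f,g)=\tfrac12\iint S_n(x,y)(f(x)-f(y))(g(x)-g(y))\,dx\,dy.$$

For $f$ vanishing outside $D$, (4) and (11) give

$$c\ell^2\mathcal E(f)\le\mathcal S_n(f,f)\lesssim\ell^2\mathcal E(f).\tag{14}$$

**LEMMA 4.** *In each window there are functions $\nu_n=h_n\pi_n$, with $h_n=1$ outside $D$, such that a.e. on $D$*

$$\nu_nQ_n=\nu_n,\qquad|h_n-1|\lesssim\ell,\qquad|\nu_n/\nu_{n-1}-1|\lesssim1/N .$$

PROOF. Drop the index $n$ for the moment.

CLAIM. If $G$ is antisymmetric and $|G|\le S$, then the equation

$$\int S(x,y)(w(x)-w(y))\,dy=\int G(x,y)\,dy,\qquad x\in D,\tag{15}$$

has a unique square integrable solution vanishing outside $D$, and $\|w\|_\infty\lesssim1/\ell$.

We use truncation at many levels, in the manner of Stampacchia. The ordinary Poincaré inequality, applied to $f^*$, gives

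$$\|f\|^2\le e^{CL^2}\mathcal E(f)\quad\text{if $f$ vanishes outside }D.\tag{16}$$

By (14) and the Riesz theorem, (15) has a unique solution. Since $S$ is bounded, (15) shows that $w$ is bounded.

For $k>0$, integrate (15) over $\{w>k\}$. With $\Delta=w(x)-w(y)$ this gives $\iint S\Delta\le\iint S$, both integrals being over $\{w(x)>k\ge w(y)\}$. On that set $1\le\Delta/2+1_{\{\Delta\le2\}}$. Hence

$$\iint_{w(x)>k\ge w(y)}S\Delta\le C\mu(k<w\le k+2).$$

Let $\sigma\ge2$, $I_j=(j\sigma,(j+1)\sigma]$ and $\mu_j=\mu(w\in I_j)$. Let $\psi_j$ be zero below $I_j$, one above it, and linear on it. Integrating the last inequality over $k\in I_j$, we obtain

$$\mathcal E(\psi_j(w))\le C(\ell\sigma)^{-2}(\mu_j+\mu_{j+1}).\tag{17}$$

Call an index $j\ge2$ bad if $\mu_j>\frac12\max_{|i-j|\le2}\mu_i$. The function $g_j=\psi_{j-1}(w)-\psi_{j+1}(w)$ equals one where $w\in I_j$. So for bad $j$ it is nonzero, and $\mathcal E(g_j)\le C(\ell\sigma)^{-2}\|g_j\|^2$.

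If there were more than $3J$ bad indices, then $J+1$ of these functions would have disjoint supports. Some nonzero combination $g$ of them would have $Mg(z_i)=0$ for all $i$, and $\mathcal E(g)\le C(\ell\sigma)^{-2}\|g\|^2$. For a suitable $\sigma\lesssim1/\ell$ this contradicts Lemma 3(iii).

With this $\sigma$, some $j$ between $4L^3$ and $CL^3$ has no bad index within distance $3L^3$. Iterating the inequality for good indices gives $\mu_j+\mu_{j+1}\le C2^{-L^3}\mu(D)$. By (16) and (17), the set $\{w>(j+1)\sigma\}$ has volume at most $e^{-cL^3}$. Since $S(x,y)\le C\ell^{-d}\int S(x,y')\,dy'$, equation (15) now gives

$$\|w_+\|_\infty\le1+(j+1)\sigma+C\ell^{-d}e^{-cL^3}\|w_+\|_\infty .$$

The same holds for $-w$, and the claim follows.

Invariance of $h\pi_n$ on $D$ means that $\int\Theta_n[h](x,y)\,dy=0$ for $x\in D$, where

$$\Theta_n[h](x,y)=S_n(x,y)\big[h(x)-h(y)+\tau_n(x,y)(h(x)+h(y))\big].$$

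With $h=1+w$, this is (15) for $G=-S_n\tau_n(2+w(x)+w(y))$. By the claim it is a fixed point problem in $L^\infty(D)$ with contraction constant $\lesssim\ell$. It has a solution $h_n$ with $|h_n-1|\lesssim\ell$.

For pairs with a point in $D$, (11) and (12) give $|S_n-S_{n-1}|\lesssim S_n/N$ and $|\tau_n-\tau_{n-1}|\lesssim\ell^2/N$. Therefore

$$|\Theta_n[h_{n-1}]-\Theta_{n-1}[h_{n-1}]|\lesssim S_n\ell/N .$$

So $w=h_n-h_{n-1}$ solves (15) with an antisymmetric $G$ satisfying $|G|\lesssim S_n(\ell^2\|w\|_\infty+\ell/N)$. The claim gives $\|w\|_\infty\lesssim1/N$. Finally, $|\pi_n/\pi_{n-1}-1|\le CL^2/N$ on $D$. □

**LEMMA 5.** *Let $B\subset K_{\delta_0}$, and let $\nu$ be comparable with $e^{-V/T}$ within one step of $B$. Let $\tilde p$ be a bounded nonnegative function vanishing outside $B$. Put $p=1_B\cdot(\tilde pQ_n)$, $\tilde u=\tilde p/\nu$ and $u=p/\nu$. Then for $1<s\le2$,*

$$c(s-1)\ell^2\big[\mathcal E(\tilde u^{s/2})+\mathcal E(u^{s/2})\big]\le\int\tilde u^s\nu-\int u^s\nu+(s-1)\int u^s(\nu Q_n-\nu).$$

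*The same holds when $T(n)$ replaces $T$ in the hypothesis and in $\mathcal E$.*

PROOF. For $A,A'\ge0$, the weighted arithmetic-geometric mean inequality gives

$$A^s-sA(A')^{s-1}+(s-1)(A')^s\ge(s-1)\big(A^{s/2}-(A')^{s/2}\big)^2 .$$

Put $A=\tilde u(x)$ and $A'=u(y)$, and integrate against $\nu(x)\,dx\,Q_n(x,dy)$. The left side becomes the right side of the lemma. The integral of the square is at least

$$c\ell^{-d}\iint_{|x-y|\le\ell}\big(\tilde u^{s/2}(x)-u^{s/2}(y)\big)^2dy\,\mu(dx).$$

If two points are within distance $\ell$, the points within $\ell$ of both fill a volume at least $c\ell^d$. Averaging the triangle inequality over these points shows that the last display dominates $c\ell^2$ times each of the two energies. □

**LEMMA 6.** *Start (1) at time $N$ from any point of $K_{\delta_0}$. Outside an event of negligible probability, it either leaves $K_{\delta_0}$ during the window or stays in $D$ throughout the middle third of the window.*

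PROOF. Write $\bar V=V/T$. Consider the modified chain started, at some time in the window, from a point $x$ with $|\bar V(x)|=2H\ge2L^2$. Kill it on leaving

$$B=\{y\in K_{\delta_0}\mid|\bar V(y)-\bar V(x)|<H\}.$$

Discard the negligible event that its first step is zero. Let $p_n$ be its density and $Y_n=\int p_n^2/\pi_n$. On $B$ we have $\log\pi_n=-\bar V+o(H)$ and $|\log(\pi_n/\pi_{n-1})|\le CH/N$. One step changes $\bar V$ by $O(L^{2/3})$, so after the first step $Y_n\le\exp(\bar V(x)+o(H))$.

Apply Lemma 5 with $s=2$ and $\nu=\pi_n$, and use (5) at the parameter $T(n)$. Since $|\bar V|\ge H$ on $B$, these and (13) give

$$(1+cH\ell^2-C\ell^2)Y_n\le e^{CH/N}Y_{n-1}.$$

Here $1/N=o(\ell^2)$ and $H\ell^2=o(1)$, so $Y_n\le e^{-cH\ell^2}Y_{n-1}$.

The probability of being alive in a set $A$ is at most $(Y_n\int_A\pi_n)^{1/2}$. For the part of $B$ where $\bar V\ge\bar V(x)+H/2$, this is at most $e^{-H/4+o(H)}$. For $A=B$ it is at most $e^{-H}$ after $C\ell^{-2}$ steps. Hence, with negligible exceptions, the chain leaves $B$ within $C\ell^{-2}$ steps, and it does so either downwards or by leaving $K_{\delta_0}$.

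By the Markov property and a union bound, we may assume this for all starting times up to $N'-C\ell^{-2}$. Suppose the chain stays in $K_{\delta_0}$. Note that $|\bar V|\le C/T$, and that $L\ell^{-2}=o(N'-N)$.

A value $\bar V\le-2L^2$ cannot occur in the first two thirds of the window. It would be multiplied by at least $3/2$ in each round of $C\ell^{-2}$ steps, which is impossible for more than $O(L)$ rounds. A value $\bar V\ge2L^2$ is halved in each round, so $\bar V$ falls below $2L^2$ during the first third. Any later return to $\{\bar V\ge2L^2\}$ occurs below $3L^2$, and the chain is then back below $2L^2$ before it reaches $5L^2$. □

We can now bound the number of different asymptotic behaviors.

**LEMMA 7.** *If $\{x(n)\to K\}$ contains $k$ disjoint tail events of positive probability, then $\kappa_k(K)\ge\theta$.*

PROOF. Call the events $A_1,\dots,A_k$, and fix $\delta\le\delta_0$. By Lévy's zero-one law and the Markov property, for large $N$ there are points $x_1,\dots,x_k$ with the following property. Started from $x_i$ at time $N$, the algorithm stays in $K_\delta$ and realizes $A_i$ with probability $1-o(1)$.

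At any later time $n$, the sets $\{y\mid P(A_i\mid x(n)=y)>1/2\}$ are disjoint. The $i$th of them has probability $1-o(1)$ under the $i$th start. So the $k$ laws are asymptotically mutually singular, uniformly in $n$.

Pass to the modified chain and discard a zero first step. During the middle third of the window, kill the chain outside $D\cap K_\delta$. By Lemma 6 the resulting densities $p_n^i$ have mass $1-o(1)$, and they are bounded by $C\ell^{-d}$.

Put $u_n^i=p_n^i/\nu_n$, $s=1+L^{-3}$ and $f_n^i=(u_n^i)^{s/2}$. We have $u_n^i\le e^{7L^2}$, and the set where $u_n^i<e^{-7L^2}$ has negligible $p_n^i$-mass. Hence

$$\int|(f_n^i)^2\nu_n-p_n^i|\to0 .$$

It follows that the Gram matrix of $f_n^1,\dots,f_n^k$ in $L^2(\nu_n)$ tends to the identity, uniformly in $n$.

Apply Lemma 5 with $\nu=\nu_n$ and sum over the middle third. By Lemma 4 the last term vanishes, and the change from $\nu_{n-1}$ to $\nu_n$ costs $\lesssim1/N$ per step. Thus $\ell^2\sum_{n,i}\mathcal E(f_n^i)\lesssim1$. For some $n$, therefore,

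$$\sum_i\mathcal E(f_n^i)\lesssim(N\ell^2)^{-1}=CT^\theta .$$

By (3), and since $\nu_n$ is comparable with $e^{-V/T}$ on $D$, the functions $(f_n^i)^*$ span a $k$-dimensional subspace of $C_c^\infty(K_{2\delta})$ on which $\|\nabla g\|^2\lesssim T^\theta\|g\|^2$. So $\lambda_k(T,2\delta)\lesssim T^\theta$ along $T=T(N)$. □

For the opposite bound, traps must be constructed. In the notation of Lemma 3, let $H_i=\lim_{\delta\to0}H_i(\delta)$, a decreasing limit. Say that $j$ is *within reach* of $i$ if $H_{ij}-\omega_i\le\theta$. Call $i$ a *bottom* if

$$H_i-\omega_i>\theta,\qquad\text{and}\qquad\omega_j\ge\omega_i\ \text{ for every $j$ within reach of }i .$$

Among bottoms, being within reach is a symmetric relation. Let $I$ be a maximal set of bottoms none of which is within reach of another. It may be empty.

**LEMMA 8.** $\kappa_{|I|+1}(K)\le\theta$.

PROOF. Let $\theta<\theta'<\theta+1$. Choose $\delta\le\delta_0/2$ such that $H_i(2\delta)-\omega_i<\theta'$ whenever $H_i-\omega_i\le\theta$. Let $g\in C_c^\infty(K_\delta)$ satisfy $Mg(z_i)=0$ for $i\in I$.

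Take $x\in K_\delta$ with $|V(x)|\le C_0T$, so that $cT^d\le m(x)\le C$. Move from $x$ to $z_{j(x)}$. Then move to an index within reach with smaller $\omega$, as long as there is one. After at most $J$ moves we are at a bottom, or at an index $i$ with $H_i-\omega_i\le\theta$. One more move leads to a point $x'$ of $\{z_i\mid i\in I\}\cup Z_{2\delta}$, and

$$m(x)\,r(x,x')^2\lesssim T^{-\theta'}.\tag{18}$$

The case $V(x')\ge\Lambda TL$ is impossible. Any path to such a point has a part of length $cT$ on which $m\le CT^\Lambda$, so the left side of (18) would be at least $cT^{d+2-\Lambda}=cT^{-\theta-2}$.

If $V(x')\le-\Lambda TL$, Lemma 2(i) gives $Mg(x')^2\lesssim\|g\|^2/m(x')\le T^{\Lambda-d}\|g\|^2$. In the remaining cases $Mg(x')=0$, by assumption or by Lemma 2(iv).

Hence $m(x)Mg(x)^2\lesssim T^{-\theta'}\mathcal E(g)+T\|g\|^2$. By (6), (9) and (3), we get $\|g\|^2\lesssim T^{-\theta'}\|\nabla g\|^2$ on a subspace of codimension at most $|I|$. Let $\theta'\downarrow\theta$. □

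**LEMMA 9.** *The event $\{x(n)\to K\}$ contains $|I|$ disjoint tail events of positive probability.*

PROOF. Fix $i\in I$, and put $z=z_i$ and $m_0=T^{\omega_i}$. Choose $\eta>0$ such that $10\eta$ is less than $\theta$, less than $H_i-\omega_i-\theta$, and less than every positive number of the form $H_{ij}-\omega_i-\theta$ or $\omega_j-\omega_i$. Define $R$ and $U=U_i(T)$ by

$$m_0R^2=T^{-\theta-2\eta},\qquad U=\{x\in\Omega_0\mid r(z,x)<2R\}.$$

For each $\delta$ and all small $T$, the set $U$ misses $Z_\delta$. Thus $U$ lies in $D\cap K_\delta$, and its closure is interior to $\Omega_0$. The sets $U_i(T)$, $i\in I$, are disjoint for small $T$.

Divide time into consecutive windows. It is enough to show that, with positive probability, $x(n)$ stays in the corresponding set $U$ throughout all late windows.

*Inequalities on $U$.* If $j$ is within reach of $i$, then $r(z,z_j)\lesssim RT^\eta$. Otherwise $r(z,z_j)\ge RT^{-\eta}$. By Lemma 3(i), every $x$ with $r(z,x)\le2R$ therefore satisfies at least one of the following:

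(a) $m(x)\le CR^{-2}$;

(b) $r(z,x)<R/2$, and $j(x)$ is within reach of $i$.

Let $f\ge0$ vanish outside $U$, with $\int f\,d\mu\le C$. By Lemma 2(i), $Mf(z_j)\lesssim1/m(z_j)$ for every $j$. At points of $U$ with $m\lesssim R^{-2}$, Lemma 2(iii) gives

$$m(Mf)^2\lesssim(Rm_0)^{-2}+\mathcal E(f).\tag{19}$$

In case (b) we use (10). If $\omega_j=\omega_i$, then $m(z_j)Mf(z_j)^2\lesssim1/m_0$. If $\omega_j>\omega_i$, comparison with $z$ gives

$$m(z_j)Mf(z_j)^2\lesssim m(z_j)\big[m_0^{-2}+r(z,z_j)^2\mathcal E(f)\big]\lesssim1/m_0+T^{10\eta-\theta}\mathcal E(f).$$

There is no other case, because $i$ is a bottom. By (9),

$$\|f\|^2\lesssim1/m_0+T^{10\eta-\theta}\mathcal E(f).\tag{20}$$

Let $\varphi=\min\{1,\,2-r(z,\cdot)/R\}$ on $U$, and $\varphi=0$ elsewhere. Then $|\nabla\varphi|\le m^{-1/2}/R$, so $\mathcal E(\varphi)\lesssim R^{-2}$.

Let $U_*$ be the set of points of $U$ within one step of $\{0<\varphi<1\}$. By (a) and (7), $m\lesssim R^{-2}$ on $U_*$. From (9), (19) and (a),

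$$\|f1_{U_*}\|^2\lesssim(Rm_0)^{-2}+\mathcal E(f),\qquad\mu\big(U\cap\{r(z,\cdot)\ge R/2\}\big)\lesssim R^{-2}.\tag{21}$$

*One window.* Let $p_N$ be a bounded subprobability density on $U$ with

$$\int p_N^2e^{V/T}\le T^{-\eta}/m_0 .\tag{22}$$

Let $p_n$ be the density of the modified chain killed outside $U$. Put $u_n=p_n/\nu_n$, $\tilde u_n=p_{n-1}/\nu_n$ and $Y_n=\int u_n^2\nu_n$. Lemmas 4 and 5 give

$$Y_n+c\ell^2[\mathcal E(u_n)+\mathcal E(\tilde u_n)]\le(1+T^{-o(1)}/N)\,Y_{n-1}.\tag{23}$$

Inserting (20), we find a number $y_*\lesssim1/m_0$ such that

$$Y_n\le\max\{y_*,\ (1-T^{-\eta}/N)Y_{n-1}\}.$$

This, and summation of (23), yield

$$Y_n\le CT^{-\eta}/m_0,\qquad Y_{N'}\lesssim1/m_0,\qquad\ell^2\sum_n\mathcal E(\tilde u_n)\lesssim T^{-\eta}/m_0 .\tag{24}$$

By Lemma 4, $\nu_n(x)q_n(x,y)$ differs from $S_n(x,y)$ by a relative error $\lesssim\ell$. Hence, using Schwarz' inequality, (14) and (21),

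$$\begin{aligned}\Big|\int\varphi\,(p_n-p_{n-1})\Big|&=\Big|\iint\nu_n(x)q_n(x,y)\,\tilde u_n(x)(\varphi(y)-\varphi(x))\Big|\\&\lesssim|\mathcal S_n(\tilde u_n,\varphi)|+\ell\,\|\tilde u_n1_{U_*}\|\,\mathcal S_n(\varphi,\varphi)^{1/2}\\&\lesssim\ell^2R^{-1}\big[\mathcal E(\tilde u_n)^{1/2}+(Rm_0)^{-1}\big].\end{aligned}$$

By (24), the sum of these terms over the window is

$$\lesssim\Big(\frac{T^{-\theta-\eta}}{m_0R^2}\Big)^{1/2}+\frac{T^{-\theta}}{m_0R^2}\le2T^{\eta/2}.$$

By (21) and (24), the mass of each $p_n$ on $\{r(z,\cdot)\ge R/2\}$ is also $\lesssim T^{\eta/2}$. So if we finally restrict $p_{N'}$ to $\{r(z,\cdot)<R/2\}$, the total mass lost in the window is $\lesssim T^{\eta/2}$.

*The next window.* Let $T'=T(N')$. On $W\cap\{|V|\le\Lambda TL\}$, the functions $m$ belonging to parameters in $[T',T]$ have ratios tending to one. This set lies in $\Omega_0(T')$, and it contains $U$ and the arc of the curve $z$ between $T'$ and $T$.

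In the new metric that arc has length $\lesssim m_0^{-1/2}=o(R)$, and lengths of paths in $U$ are at most doubled. Hence $\{r(z,\cdot)<R/2\}\subset U_i(T')$. By the middle estimate of (24), the restricted density satisfies (22) at $T'$. The argument can thus be repeated indefinitely.

There are $O(L^3)$ windows between $N$ and $2N$. The losses, including those due to long steps, are therefore summable. Their sum is less than $1/2$ if the first window is late enough.

*The start.* Take $p_N$ to be the density of $M(z,\cdot)$. By Lemma 2(i) and (iv) it is bounded, carried by $U$, and satisfies (22). The actual density of $x(N)$ is bounded below on compact sets, so it dominates a positive multiple of $p_N$. □

## 4. Main results

**THEOREM 1.** *Assume* A1 *to* A3. *Then only finitely many of the exponents $\kappa_j(K)$ are positive. Up to a null set, the event $\{x(n)\to K\}$ is the union of a finite number $\mathcal N(K)$ of disjoint atoms, and*

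$$\#\{j\mid\kappa_j(K)>\theta\}\le\mathcal N(K)\le\#\{j\mid\kappa_j(K)\ge\theta\}.$$

*The two bounds coincide for all but finitely many $\theta>0$.*

PROOF. Lemma 3(iii) and (3) give $\kappa_{J+1}(K)=0$. By Lemma 7, any family of disjoint tail events of positive probability in $\{x(n)\to K\}$ has at most $\#\{j\mid\kappa_j\ge\theta\}$ members. A family of largest size consists of atoms and exhausts the event up to a null set. By Lemmas 9 and 8, its size is at least $|I|\ge\#\{j\mid\kappa_j>\theta\}$. □

The case $j=1$ is the classification of possible limits.

**THEOREM 2.** *Assume* A1 *to* A3. *Then $P(x(n)\to K)>0$ if $\theta<\kappa_1(K)$, and $P(x(n)\to K)=0$ if $\theta>\kappa_1(K)$.*

These statements are local. They become global once convergence to $D_S$ is known. Under A3, this holds by Theorem 1 of [11] if $V$ is analytic, tends to infinity, has bounded second derivatives, and has $|\nabla V|$ bounded away from zero outside a compact set.

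**THEOREM 3.** *Assume* A3. *Let $V$ be analytic on $R^d$, let $D_S$ be compact, and suppose that $x(n)\to D_S$ w.p. 1. Let $K^1,\dots,K^k$ be the level sets of $V$ in $D_S$.*

(i) *Modulo null sets the tail $\sigma$-field is finite, with $\sum_i\mathcal N(K^i)$ atoms. This number has a bound that depends only on $V$.*

(ii) *On each atom, the set of cluster points of $\{x(n)\}$ is w.p. 1 a fixed compact set. For any $K$ satisfying* A2, *exactly $\mathcal N(K)$ atoms have this set inside $K$.*

(iii) *W.p. 1, $x(n)$ either has no limit or tends to one of finitely many points $x^*$, each of which has $\kappa_1(\{x^*\})\ge\theta$.*

(iv) *Suppose that $V$ attains its minimum on $K^1$, and put $\kappa^*=\max_{i>1}\kappa_1(K^i)$, or $\kappa^*=0$ if $k=1$. Then $P(x(n)\to K^1)$ equals one if $\theta>\kappa^*$, and is less than one if $\theta<\kappa^*$.*

PROOF. An analytic function has finitely many critical values on a compact set, and each $K^i$ satisfies A2. The steps of (1) tend to zero w.p. 1, so $x(n)$ tends to a single $K^i$. Theorem 1 now gives (i).

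The set of cluster points is determined by the tail events "$x(n)\in B$ infinitely often", where $B$ runs through the rational balls. Each of these has conditional probability zero or one on an atom, and (ii) follows. Parts (iii) and (iv) follow from (ii) and Theorem 2. □

## 5. Examples and the Kiefer–Wolfowitz procedure

Suppose first that $\partial^2V\le-c$ near $x^*$ for some directional derivative $\partial$. For $g$ supported near $x^*$, integration by parts gives

$$\int(\partial g)^2d\mu=\int\Big(\partial g-\frac{g\,\partial V}{T}\Big)^2d\mu-\int\frac{\partial^2V}{T}g^2d\mu\ge\frac cT\|g\|^2 .$$

Hence $\kappa_1(\{x^*\})=0$. So, under A1 to A3, Theorem 2 contains the Hessian condition of [11].

EXAMPLE 1. Let $V\ge0$ near $K$ and $V=0$ on $K$. At a zero $y$ of $V$, let $\omega(y)$ be the supremum of the $s\ge0$ for which $V^{-s}$ is integrable near $y$. This is the real log canonical threshold [24]. Let $\omega$ be its infimum on $K$. Let $\omega'$ be the limit, as $\delta\to0$, of its infimum over the zeros in $K_\delta\setminus K$. Then

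$$\kappa_1(K)\ge\omega'-\omega .$$

To see this, take a fixed $g\in C_c^\infty(K_\delta)$ equal to one near $K$. For $s<\omega'$ and small $\delta$, the bound $e^{-V/T}\le C(T/V)^s$ gives $\|\nabla g\|^2\le CT^s$. For $s>\omega$ we have $\|g\|^2\ge T^s$ along a sequence $T\to0$, since otherwise $V^{-s'}$ would be integrable near $K$ for all $s'<s$.

A strict local minimum thus has $\kappa_1=\infty$. Moreover, suppose one point in a continuum of minima has a smaller threshold than its neighbors, in the sense that $\omega<\omega'$. For $\theta<\omega'-\omega$ it captures the algorithm with positive probability, although the accumulated variance of the noise is infinite.

EXAMPLE 2. For $d\ge2$, $(s,y)\in R\times R^{d-1}$ and an integer $k\ge4$, let

$$V(s,y)=|y|^4+s^4|y|^2-s^{2k}.$$

The origin is the only stationary point, and it is not a local minimum. We show that

$$\kappa_1(\{0\})=\max\{0,\kappa\},\qquad\kappa=\frac{2d-3}{8}-\frac{2d-1}{2k}.\tag{25}$$

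Put $s_0=T^{1/8}$ and $s_1=T^{1/(2k)}$. Take a test function $g$ that cuts off $s$ at the scale $s_1$ and $y$ at a fixed scale. Then

$$\|g\|^2\ge cs_0T^{(d-1)/4},\qquad\|\nabla g\|^2\le Cs_1^{-1}(T^{1/2}s_1^{-2})^{d-1}.$$

The quotient is $O(T^\kappa)$, so $\kappa_1\ge\kappa$.

For the converse, write $\{V\le C_0T\}=\{|y|\le w(s)\}$, where $w^4+s^4w^2=C_0T+s^{2k}$. Implicit differentiation shows that $w'$ is bounded for $|s|\le1$, uniformly in $T$. The order of $w$ is $T^{1/4}$ for $|s|\le s_0$, then $T^{1/2}s^{-2}$ up to $|s|=s_1$, and $|s|^{k-2}$ beyond.

Let $g\in C_c^\infty(K_\delta)$, and let $\bar g(s)$ be its mean over the section $|y|\le w(s)$. The Poincaré inequality in the sections and the bound on $w'$ give

$$\int_{V\le C_0T}(g-\bar g)^2dx+\int(\bar g')^2w^{d-1}ds\le C\|\nabla g\|^2 .$$

By the weighted Hardy inequality [14], $\int\bar g^2w^{d-1}\le4B\int(\bar g')^2w^{d-1}$, where

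$$B=\sup_{0<s<\delta}\int_0^sw^{d-1}\int_s^\delta w^{1-d}\le C(1+T^{-\kappa}).$$

Together with (6), this proves (25).

Along the gradient flow with $s\ne0$, the quantity $|y|^2e^{1/s^2}$ is nonincreasing. Since $\dot s=2ks^{2k-1}-4s^3|y|^2$, it follows that $|s|$ increases once it is small enough. So the flow reaches the origin only within the hyperplane $s=0$.

The algorithm behaves differently. With constant variance, $d=2$ and $k=24$, it converges to the origin with positive probability for $16/33<a<1/2$, and with probability zero for $a<16/33$. For $k=8$ and $d\ge3$ the threshold is $16/(2d+27)$, which tends to zero as the dimension grows.

In the Kiefer–Wolfowitz procedure, each component of $\nabla V$ is replaced by a central difference quotient of noisy measurements of $V$, taken at distance $c_n$ from the current point.

**THEOREM 4.** *Let $V$ be three times continuously differentiable, and assume* A2. *Let the measurement errors be independent $N(0,\sigma^2)$ variables, independent of $x(0)$, with $\sigma>0$. Let $\gamma(n)=\gamma(1)n^{-a}$ and $c_n=c_1n^{-c}$, where $c>1/6$ and $2c<a<c+1/2$. Then the conclusions of Theorems 1 and 2 hold for the Kiefer–Wolfowitz procedure, with*

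$$\theta=\frac{1-2a+2c}{a-2c}.$$

PROOF. The procedure is (1) with $\alpha_n=\sigma^2/(2c_n^2)$ and an extra term $\beta_n(x(n-1))$ in the bracket. On any ball, $|\beta_n|\le Cc_n^2$. Condition A3 holds with $b=a-2c$.

Set $\beta_n=0$ outside a given ball. Then $\sum\sup|\beta_n|^2/\alpha_n\le C\sum c_n^6<\infty$. The Gaussian likelihood ratio with respect to (1) is therefore an $L^2$-bounded martingale whose logarithm has a finite limit. So the two laws are equivalent.

Letting the ball grow, we see that the procedure and (1) have the same null sets among bounded paths. Hence they have the same atoms in $\{x(n)\to K\}$. □

In this range $\sum(\gamma(n)/c_n)^2=\infty$. The classical convergence conditions thus fail, while the condition on the gains in [11] holds.

## 6. Extensions and limitations

Let $\Sigma$ be a fixed positive definite matrix. The substitution $x=\Sigma^{1/2}x'$ carries the results over to the algorithm with drift $-\Sigma\nabla V$ and noise covariance $\alpha_n\Sigma$. As in Theorem 4, a deterministic bias with $\sum|\beta(n)|^2/\alpha_n<\infty$ may also be added.

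A restriction to slow gains is necessary. If $a+b>1$ and $V(s,y)=y^2$, the first coordinate converges to a random variable with a density. Convergence into a segment of minima then has positive probability and contains no atom.

Three matters are left open. The first is the exact value of $\mathcal N(K)$ when $\theta$ equals one of the exponents. The second is the boundary case $a+b=1$. The third is noise that is non-Gaussian or correlated, or whose covariance is not matched to the drift, since the proofs rely on the approximate reversibility (12).

## 7. Conclusions

For analytic criteria, isotropic Gaussian noise and the gains of A3, the algorithm can approach a compact subanalytic set of constant level in only finitely many ways. Apart from finitely many values of $\theta$, their number is the number of exponents (2) that exceed $\theta$. The associated differential equation locates the limits in $D_S$, but the choice within $D_S$ is made by the shape of the low sublevel sets of $V$. This shape can single out one point in a continuum of minima, and it can make a limit of a saddle that almost every solution of the differential equation avoids.
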